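\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\expn}{\operatorname{e}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{kor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\title{A short proof of the balanced truncation error bound\\
for stochastic systems with nonlinear drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Redmann's output error bound for balanced truncation of controlled
stochastic differential equations with a nonlinear drift and linear multiplicative L\'evy noise.
The setting is the original one. The noise is square integrable with mean zero, the initial state
is zero, the Gramians are positive definite solutions of two linear matrix inequalities, and the
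states and expectations that occur in the bound are supposed to exist. We observe that two
consecutive reduced models form an \emph{orthogonal} projection of two copies of the full system,
if lengths are measured by the classical storage function of balanced truncation. Such a projection
preserves the energy inequality of the two copies. One application of It\^o's formula then yields
the bound.
\end{abstract}

\section{Introduction}

Balanced truncation (BT) \cite{moore} reduces the dimension of a control system by diagonalizing
two Gramians simultaneously and discarding the coordinates that belong to small diagonal entries,
the Hankel singular values (HSVs). For stable deterministic linear systems, the $L^2$-gain of the
error is at most twice the sum of the discarded HSVs \cite{enns, glover}. The usual proofs remove
one HSV at a time and study the difference and the sum of two consecutive reduced states, see
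\cite[Theorem 7.9]{antoulas} and \cite{sandberg}. Besselink, van de Wouw, Scherpen and Nijmeijer
\cite{besselink} extended the bound to a class of deterministic systems with odd
nonlinearities.\smallskip

For linear stochastic systems, a bound of this kind is proved by Benner, Damm and Rodriguez Cruz
\cite[Theorem II.4]{bdr}. They check a Riccati inequality for a $3\times 3$ block error system and
invoke the stochastic bounded real lemma. Redmann \cite{redmann} allows for L\'evy noise and a
nonlinear drift that need not be odd. His main result \cite[Theorem 6.1]{redmann} bounds the error
in terms of the discarded HSVs and of two one-sided Lipschitz gaps. The proof transfers the Gramian
inequalities to the balanced system and then to its truncations. It pads the smaller of two reduced
models with residual processes and derives two energy estimates, each followed by Gronwall's lemma.
The two remainder terms are then compared and eliminated, and the result is transformed back. The
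later work \cite{redmann_full} gives an a priori bound for Wiener driven systems with nonlinear
diffusion under a symmetry assumption.\smallskip

Our aim is to prove \cite[Theorem 6.1]{redmann}, with the same hypotheses and constants, without
this bookkeeping. We replace it by one geometric fact. On pairs $(x,z)$ of \emph{full} states,
consider the squared norm
\begin{align}\label{storage}
 \|(x,z)\|_*^2:=(x-z)^\top Q\,(x-z)+\sigma_k^2\,(x+z)^\top P^{-1}(x+z),
\end{align}
where $P,Q$ are the Gramians and $\sigma_k$ is the $k$th HSV. Truncating $x$ to order $k$ and $z$
to order $k-1$ is an orthogonal projection for this norm. In It\^o's formula for $\|\cdot\|_*^2$,
the projection therefore drops out of the drift term and can only decrease the noise term. What is
left is a weighted sum of the two Gramian inequalities of the original system. Hence, we need no
residual processes, remainder terms, block matrices, Gramian inequalities for reduced models or
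Gronwall arguments.\smallskip

Several ingredients are borrowed. Removing one HSV at a time is classical, and so is the use of
\eqref{storage} as a storage function for the error system. Indeed, the block diagonal matrix in the
proof of \cite[Theorem II.4]{bdr}, which is the argument closest to ours, represents
\eqref{storage} on the range of our projection. It is also well known that a Galerkin projection in
an energy inner product preserves the decay of that energy \cite{rcm}, and that a single BT
projector is orthogonal with respect to $Q$ \cite{rowley}. What we add is the orthogonality of a
\emph{pair of projectors of different ranks}, which makes the error bound an instance of the
Galerkin principle. We are not aware of an earlier proof along these lines.\smallskip

Section \ref{sec_setting} fixes the setting, and Section \ref{sec_gram} recalls the Gramians and
the reduced models. The error bound is stated and proved in Section \ref{sec_error}. The only outside
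tool is It\^o's formula for a squared norm, which is derived in Appendix \ref{sec_app} from textbook
rules.

\section{Setting and notation}\label{sec_setting}

We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},\mathbb P)$
satisfying the usual conditions. The noise $M=(M_1,\dots,M_d)^\top$ is a square integrable L\'evy
process with respect to $(\mathcal F_t)$. It has mean zero and covariance
$\E[M(t)M(t)^\top]=Kt$, where $K=(k_{ij})\geq 0$. The system of interest is
\begin{align}\label{full}
 dx(t)=[F(x(t))+Bu(t)]\,dt+\sum_{i=1}^d N_i\,x(t-)\,dM_i(t),\quad x(0)=0,\qquad y(t)=Cx(t),
\end{align}
with $F(x):=Ax+f(x)$. Here, $A,N_i\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{p\times n}$,
and $f:\R^n\to\R^n$ is locally Lipschitz. We write $u\in L^2_T$ if $u$ is progressively measurable
with $\E\int_0^T\|u(s)\|_2^2\,ds<\infty$, where $\|\cdot\|_2$ is the Euclidean norm. Solutions are
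adapted and have c\`adl\`ag paths. The symbol $\E\int_0^T$ denotes the integral with respect to
$\mathbb P\otimes ds$. It is defined, possibly with an infinite value, if the positive or the negative
part of the integrand is integrable.

In \cite{redmann}, it is also assumed that $f(0)=0$, that $f$ has one-sided linear growth and that a
shift of the linear part is mean square stable. These conditions provide a solution of \eqref{full}
and the existence of Gramians. Our proof does not use them otherwise.

\section{Gramians and reduced order models}\label{sec_gram}

All objects in this section are taken from \cite[Sections 4 and 5]{redmann}.

\subsection{Gramians and one-sided Lipschitz gaps}

We fix $c_1,c_2\in\R$ and set $c:=\max\{0,2(c_2-c_1)\}$ as well as
\begin{align*}
 \mathcal L(X):=(A+c_1I)^\top X+X(A+c_1I)+\sum_{i,j=1}^d k_{ij}\,N_i^\top XN_j .
\end{align*}
The Gramians are symmetric matrices $P,Q>0$ with
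\begin{align}\label{lmi}
 \mathcal L(P^{-1})\leq -P^{-1}BB^\top P^{-1}\qquad\text{and}\qquad \mathcal L(Q)\leq -C^\top C.
\end{align}
Given $x,z\in\R^n$, we write $x_\pm:=x\pm z$. For a symmetric matrix $X$, let
\begin{align*}
 G_X^\pm(x,z)&:=x_\pm^\top X\big(f(x)\pm f(z)\big)-c_2\,x_\pm^\top Xx_\pm,\\
 D_X^\pm(x,z)&:=2x_\pm^\top X\big(F(x)\pm F(z)\big)
   +\sum_{i,j=1}^d k_{ij}\,(N_ix_\pm)^\top XN_jx_\pm .
\end{align*}
The functions $G^+_{P^{-1}}$ and $G^-_Q$ are the one-sided Lipschitz gaps. These definitions give
$D_X^\pm=x_\pm^\top\big[\mathcal L(X)+2(c_2-c_1)X\big]x_\pm+2G_X^\pm$. Therefore, \eqref{lmi} implies
\begin{equation}\label{diss}
\begin{aligned}
 D^+_{P^{-1}}(x,z)&\leq c\,x_+^\top P^{-1}x_+-\|B^\top P^{-1}x_+\|_2^2+2G^+_{P^{-1}}(x,z),\\
 D^-_{Q}(x,z)&\leq c\,x_-^\top Qx_--\|Cx_-\|_2^2+2G^-_{Q}(x,z)
\end{aligned}
\end{equation}
for all $x,z\in\R^n$.

\subsection{Reduced order models}

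We factorize $P=L_PL_P^\top$ and $L_P^\top QL_P=U\Sigma^2U^\top$, where $U$ is orthogonal and
$\Sigma=\diag(\sigma_1,\dots,\sigma_n)$ contains the HSVs $\sigma_1\geq\dots\geq\sigma_n>0$. The
balancing transformation $S:=\Sigma^{1/2}U^\top L_P^{-1}$ satisfies
\begin{align}\label{balanced}
 Q=S^\top\Sigma S\qquad\text{and}\qquad P^{-1}=S^\top\Sigma^{-1}S .
\end{align}
Let $V_k$ and $W_k$ consist of the first $k$ columns of $S^{-1}$ and $S^\top$, respectively. The
reduced model of order $k$ is
\begin{equation}\label{reduced}
\begin{aligned}
 dx_k(t)&=W_k^\top[F(V_kx_k(t))+Bu(t)]\,dt+\sum_{i=1}^d W_k^\top N_iV_k\,x_k(t-)\,dM_i(t),
 \quad x_k(0)=0,\\
 y_k(t)&=CV_kx_k(t).
\end{aligned}
\end{equation}
For $k=n$, this is \eqref{full} with $x_n=Sx$ and $y_n=y$. The projector
\begin{align*}
 \Pi_k:=V_kW_k^\top=S^{-1}\diag(I_k,0)\,S
\end{align*}
keeps the first $k$ entries of the coordinate vector $Sx$ and erases the others. It satisfies
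$\Pi_kV_k=V_k$.

\section{Error analysis by orthogonal projection}\label{sec_error}

The following statement is \cite[Theorem 6.1]{redmann}.

\begin{thm}\label{thm_main}
Let $P,Q>0$ satisfy \eqref{lmi}, let $1\leq r<n$ and $u\in L^2_T$, and let $x_r,\dots,x_n$ solve
\eqref{reduced} on $[0,T]$. For $k=r+1,\dots,n$, define the process
\begin{align*}
 \rho_k:=2G_Q^-\big(V_kx_k,V_{k-1}x_{k-1}\big)
 +\sigma_k^2\Big(2G^+_{P^{-1}}\big(V_kx_k,V_{k-1}x_{k-1}\big)+4\|u\|_2^2\Big).
\end{align*}
Whenever the integrals on the right-hand side below are defined, they belong to $[0,\infty]$, and
\begin{align}\label{bound}
 \sqrt{\E\int_0^T\|y(s)-y_r(s)\|_2^2\expn^{c(T-s)}ds}\;\leq
 \sum_{k=r+1}^n\sqrt{\E\int_0^T\rho_k(s)\expn^{c(T-s)}ds}\,.
\end{align}
\end{thm}

We also recover both parts of \cite[Corollary 6.2]{redmann}. The second one is stated there with the
proof omitted.

\begin{kor}\label{cor_main}
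Let $P,Q>0$, $1\leq r<n$ and $u\in L^2_T$, and let $x_r,\dots,x_n$ solve \eqref{reduced} on $[0,T]$.
Suppose that
\begin{itemize}
\item[(a)] \eqref{lmi} holds and $G^+_{P^{-1}},G_Q^-\leq 0$ on $\R^n\times\R^n$, or that
\item[(b)] for some $c\geq0$, \eqref{diss} holds on $\R^n\times\R^n$ with both gaps replaced by zero.
\end{itemize}
Then, we have
\begin{align}\label{classical}
 \sqrt{\E\int_0^T\|y(s)-y_r(s)\|_2^2\expn^{c(T-s)}ds}\;\leq
 2\sum_{k=r+1}^n\sigma_k\,\sqrt{\E\int_0^T\|u(s)\|_2^2\expn^{c(T-s)}ds}\,.
\end{align}
\end{kor}

\begin{proof}
Condition (a) implies (b). The proof of Theorem \ref{thm_main} uses \eqref{lmi} and the form of the
gaps only through \eqref{diss}. Under (b), it thus applies word for word with
$\rho_k=4\sigma_k^2\|u\|_2^2$.
\end{proof}

\begin{remark}
The existence of the reduced states and of the integrals is left implicit in \cite{redmann}. Stating
it costs no generality, since \eqref{bound} has no meaning otherwise.
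\end{remark}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Since $y-y_r=\sum_{k=r+1}^n(y_k-y_{k-1})$, the triangle inequality reduces the claim to
\begin{align}\label{one_step}
 \E\int_0^T\|y_k(s)-y_{k-1}(s)\|_2^2\expn^{c(T-s)}ds\leq\E\int_0^T\rho_k(s)\expn^{c(T-s)}ds
\end{align}
for a fixed $k>r$. We equip $\R^n\times\R^n$ with the norm $\|\cdot\|_*$ in \eqref{storage} and its
inner product $\langle\cdot,\cdot\rangle_*$. Further, we define the projector
$\Pi(x,z):=(\Pi_kx,\Pi_{k-1}z)$.\smallskip

\emph{Step 1: $\Pi$ is orthogonal.} In the coordinates $\alpha=Sx$ and $\beta=Sz$, we obtain from
\eqref{balanced} that
\begin{align*}
 \|(x,z)\|_*^2=\sum_{j=1}^n\Big[\sigma_j(\alpha_j-\beta_j)^2
 +\frac{\sigma_k^2}{\sigma_j}(\alpha_j+\beta_j)^2\Big].
\end{align*}
The $k$th summand equals $2\sigma_k(\alpha_k^2+\beta_k^2)$. So, the only mixed terms are multiples of
$\alpha_j\beta_j$ with $j\neq k$. The projector $\Pi$ keeps both $\alpha_j$ and $\beta_j$ if $j<k$,
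and it erases both if $j>k$. Hence, no mixed term links a kept coordinate to an erased one. This
means that the range and the kernel of $\Pi$ are orthogonal.\smallskip

\emph{Step 2: energy inequality.} From now on, let $\xi=(x,z):=(V_kx_k,V_{k-1}x_{k-1})$. We evaluate
the coefficients of two copies of \eqref{full} along this process:
\begin{align*}
 a:=\big(F(x)+Bu,\;F(z)+Bu\big),\qquad b_i:=(N_ix,\;N_iz).
\end{align*}
Multiplying the state equations \eqref{reduced} of orders $k$ and $k-1$ by $V_k$ and $V_{k-1}$ gives
\begin{align}\label{galerkin}
 d\xi(t)=\Pi a(t)\,dt+\sum_{i=1}^d\Pi b_i(t-)\,dM_i(t),\qquad \xi(0)=0,\qquad \xi=\Pi\xi .
\end{align}
By Step 1, $\Pi$ is self-adjoint, so that $\langle\xi,\Pi a\rangle_*=\langle\xi,a\rangle_*$. It is
also a contraction. Replacing every $b_i$ by $\Pi b_i$ therefore does not increase
$\sum_{i,j}k_{ij}\langle b_i,b_j\rangle_*=\sum_l\|\sum_i(K^{1/2})_{li}\,b_i\|_*^2$. Consequently,
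\begin{align}\nonumber
 2\langle\xi,\Pi a\rangle_*+\sum_{i,j=1}^dk_{ij}\langle\Pi b_i,\Pi b_j\rangle_*
 &\leq 2\langle\xi,a\rangle_*+\sum_{i,j=1}^dk_{ij}\langle b_i,b_j\rangle_*\\ \nonumber
 &=D_Q^-(x,z)+\sigma_k^2\Big(D^+_{P^{-1}}(x,z)+4x_+^\top P^{-1}Bu\Big)\\ \label{energy}
 &\leq c\,\|\xi\|_*^2-\|y_k-y_{k-1}\|_2^2+\rho_k .
\end{align}
The last line uses \eqref{diss}, the identity $Cx_-=y_k-y_{k-1}$, and
$4v^\top u-\|v\|_2^2\leq4\|u\|_2^2$ for $v=B^\top P^{-1}x_+$.\smallskip

\emph{Step 3: integration.} We apply It\^o's formula (Lemma \ref{lem_ito}) to \eqref{galerkin} and
insert \eqref{energy}. This gives a local martingale $Z$ with $Z(0)=0$ and
\begin{align*}
 0\leq\|\xi(t)\|_*^2\expn^{c(T-t)}
 \leq\int_0^t\big(\rho_k-\|y_k-y_{k-1}\|_2^2\big)\expn^{c(T-s)}ds+Z(t),\qquad t\in[0,T].
\end{align*}
Split $\rho_k=\rho_k^+-\rho_k^-$ into its positive and negative parts, and choose stopping times
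$\tau_\ell\uparrow T$ with $\E Z(\tau_\ell)=0$. Then,
\begin{align*}
 \E\int_0^{\tau_\ell}\big(\|y_k-y_{k-1}\|_2^2+\rho_k^-\big)\expn^{c(T-s)}ds
 \leq\E\int_0^{\tau_\ell}\rho_k^+\expn^{c(T-s)}ds .
\end{align*}
By monotone convergence, the same holds with $T$ in place of $\tau_\ell$. One of $\rho_k^+$ and
$\rho_k^-$ is integrable by assumption, and this inequality shows that $\rho_k^-$ is integrable in
either case. Subtracting its contribution from both sides yields \eqref{one_step}.
\end{proof}

\begin{remark}
Step 1 explains the weight $\sigma_k^2$ in \eqref{storage}. It is the only weight for which the mixed
term $\alpha_k\beta_k$ cancels, and hence the only one that makes $\Pi$ orthogonal. If
$\sigma_{l+1}=\dots=\sigma_k$ with $r\leq l<k$, the mixed terms cancel for all $l<j\leq k$, and the
proof works with $l$ in place of $k-1$. As in the linear case \cite{bdr}, a repeated value among the
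discarded HSVs thus needs to be counted only once in \eqref{classical}.
\end{remark}

\appendix
\section{A supporting lemma}\label{sec_app}

The following form of It\^o's formula is standard and has nothing to do with model reduction. We
include its derivation for completeness.

\begin{lem}\label{lem_ito}
Let $H$ be a finite-dimensional real space with inner product $\langle\cdot,\cdot\rangle_*$, and let
$c\in\R$. Let $a,b_1,\dots,b_d$ be $H$-valued processes, where $a$ is progressively measurable with
almost surely integrable paths and the $b_i$ are adapted and c\`adl\`ag. If
$d\xi(t)=a(t)\,dt+\sum_{i=1}^d b_i(t-)\,dM_i(t)$ and $\xi(0)=0$, then
\begin{align*}
 \|\xi(t)\|_*^2\expn^{c(T-t)}=\int_0^t\Big(2\langle\xi,a\rangle_*
 +\sum_{i,j=1}^dk_{ij}\langle b_i,b_j\rangle_*-c\,\|\xi\|_*^2\Big)\expn^{c(T-s)}ds+Z(t)
\end{align*}
for a local martingale $Z$ with $Z(0)=0$.
\end{lem}

\begin{proof}
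We use three rules for real semimartingales $Y,Y'$ and locally bounded predictable integrands $h,h'$,
see \cite[Section I.4]{js}:
\begin{itemize}
\item[(i)] $d(YY')=Y_-\,dY'+Y'_-\,dY+d[Y,Y']$, where $Y_-$ is the process of left limits.
\item[(ii)] $[\int h\,dY,\int h'\,dY']=\int hh'\,d[Y,Y']$. Moreover, $[Y,Y']=0$ if $Y$ is continuous
and of finite variation.
\item[(iii)] If $Y$ is a local martingale, then so is $\int h\,dY$.
\end{itemize}
Applying (i) and (ii) to the coordinates of $\xi$ in an orthonormal basis, we find
\begin{align*}
 d\|\xi\|_*^2=2\langle\xi_-,a\rangle_*\,dt+2\sum_{i=1}^d\langle\xi_-,b_{i,-}\rangle_*\,dM_i
 +\sum_{i,j=1}^d\langle b_{i,-},b_{j,-}\rangle_*\,d[M_i,M_j].
\end{align*}
The increments of $M$ are centered, stationary and independent of the past. Hence, $M_i(t)$ and
$M_i(t)M_j(t)-k_{ij}t$ are martingales. By (i) and (iii), $M_iM_j-[M_i,M_j]$ is a local martingale,
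and thus so is $[M_i,M_j](t)-k_{ij}t$. Left limits of adapted c\`adl\`ag processes are predictable and
locally bounded. By (iii), dropping the $dM_i$ terms and replacing $d[M_i,M_j]$ by $k_{ij}\,dt$
therefore changes the right-hand side only by a local martingale. Left limits can be omitted in
integrals with respect to $dt$, because a c\`adl\`ag path has at most countably many jumps. This
proves the claim for $c=0$. The general case follows from (i)--(iii), applied to the product of
$\|\xi(t)\|_*^2$ and $\expn^{c(T-t)}$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{antoulas}
A.~C. Antoulas.
\newblock {\em Approximation of Large-Scale Dynamical Systems}.
\newblock SIAM, Philadelphia, 2005.

\bibitem{bdr}
P.~Benner, T.~Damm, and Y.~R. Rodriguez~Cruz.
\newblock Dual pairs of generalized Lyapunov inequalities and balanced truncation of stochastic
linear systems.
\newblock {\em IEEE Trans. Autom. Control}, 62(2):782--791, 2017.
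\newblock Numbering as in arXiv:1504.02155.

\bibitem{besselink}
B.~Besselink, N.~van~de Wouw, J.~M.~A. Scherpen, and H.~Nijmeijer.
\newblock Model reduction for nonlinear systems by incremental balanced truncation.
\newblock {\em IEEE Trans. Autom. Control}, 59(10):2739--2753, 2014.

\bibitem{enns}
D.~F. Enns.
\newblock Model reduction with balanced realizations: An error bound and a frequency weighted
generalization.
\newblock In {\em Proc. 23rd IEEE Conf. Decision and Control}, 1984.

\bibitem{glover}
K.~Glover.
\newblock All optimal Hankel-norm approximations of linear multivariable systems and their
$L^\infty$-error bounds.
\newblock {\em Int. J. Control}, 39(6):1115--1193, 1984.

\bibitem{js}
J.~Jacod and A.~N. Shiryaev.
\newblock {\em Limit Theorems for Stochastic Processes}.
\newblock Springer, Berlin, second edition, 2003.

\bibitem{moore}
B.~C. Moore.
\newblock Principal component analysis in linear systems: Controllability, observability, and model
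reduction.
\newblock {\em IEEE Trans. Autom. Control}, 26(1):17--32, 1981.

\bibitem{redmann}
M.~Redmann.
\newblock Model reduction for stochastic systems with nonlinear drift.
\newblock arXiv:2301.13722, 2023.

\bibitem{redmann_full}
M.~Redmann.
\newblock Model reduction for fully nonlinear stochastic systems.
\newblock arXiv:2508.02263, 2025.

\bibitem{rowley}
C.~W. Rowley.
\newblock Model reduction for fluids, using balanced proper orthogonal decomposition.
\newblock {\em Int. J. Bifurcation and Chaos}, 15(3):997--1013, 2005.

\bibitem{rcm}
C.~W. Rowley, T.~Colonius, and R.~M. Murray.
\newblock Model reduction for compressible flows using POD and Galerkin projection.
\newblock {\em Physica D}, 189:115--129, 2004.

\bibitem{sandberg}
H.~Sandberg and A.~Rantzer.
\newblock Balanced truncation of linear time-varying systems.
\newblock {\em IEEE Trans. Autom. Control}, 49(2):217--229, 2004.

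\end{thebibliography}

\end{document}
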